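# Contour Learning without a Central Subspace: The Effective Dimension Doubles

Claude

*Autonomous unpublished manuscript*

## Abstract

Contour regression finds lines along which a response surface is level, and pools them on the premise that they are orthogonal to one central subspace. We ask what straight contours are worth without that premise. We assume only that almost every predictor value in $\mathbb R^p$ lies on *some* affine subspace of codimension $q$ along which the regression function is constant. These contours may cross and may change direction abruptly, and the predictor distribution is otherwise arbitrary on the unit ball. We prove that the curse of dimensionality disappears, but that the familiar $q$-dimensional rate is unattainable for every $q\ge3$. For every order of Hölder smoothness, the effective dimension lies between $\min(p,2q)-\sqrt{8q}$ and $\min(p,2q)$. For smoothness at most one, we determine the minimax risk up to logarithms in terms of a packing problem for pairs of crossing contours. We also show that Lipschitz surfaces can be learned from a sample whose size is nearly linear in $p$.

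## 1 Introduction and Background

Estimating an $s$-smooth regression function of $p$ predictors from $n$ observations incurs a worst-case mean squared error of order $n^{-2s/(2s+p)}$ (Stone, 1982). We say that a problem with rate $n^{-2s/(2s+e)}$ has *effective dimension* $e$. Sufficient dimension reduction (Cook, 1998) lowers the effective dimension from $p$ to $q$ by assuming that the response depends on $X$ only through $\beta^TX$, where the $q$ columns of $\beta$ span the *central subspace*.

General Contour Regression (GCR; Li, Zha and Chiaromonte, 2004, 2005) reaches this subspace through its orthogonal complement. It examines the line through two data points and keeps it if the response has small variance along it. Liu and Liao (2020) analyze the resulting estimator for spherical predictors. The test that GCR applies to a line makes no reference to a central subspace. The subspace enters only when the retained directions are pooled, a step that presumes parallel contours. Yet a surface can have a straight contour through every point while its central subspace is all of $\mathbb R^p$.

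Nonlinear reductions address such surfaces, but a smooth nonlinear reduction does not by itself remove $p$ from the rate (Juditsky, Lepski and Tsybakov, 2009). The closest positive results prescribe how the contours are arranged. Cloninger and Klock (2021) let the response depend on the nearest point of a $q$-dimensional manifold, and obtain $q$-dimensional approximation rates for $s\le1$. In the same model, Wu and Maggioni (2026) attain $n^{-4/(4+q)}$ up to logarithms, with an efficient algorithm and constants polynomial in $p$. There the contours are normal disks of the manifold, so they are disjoint and turn at a controlled speed. We know of no earlier rate better than Stone's for contours in arbitrary position.

In this paper we assume that each observation has a straight contour of codimension $q$, and nothing about how different contours are related. One might expect the effective dimension to remain $q$. In fact it is asymptotically twice as large. Writing $R_n$ for the minimax risk and $d=\min(p,2q)$, we prove that for every $s>0$ and all large $n$,

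$$
c\,n^{-2s/(2s+e)}\ \le\ R_n\ \le\ C\left(\frac{\log^2n}{n}\right)^{2s/(2s+d)},\qquad e=\max\big(0,\ d-\sqrt{8q}\big). \tag{1}
$$

The reason is geometric. If two admissible surfaces disagree at a point, they disagree on the intersection of their two contours, which has codimension at most $2q$. We show that nearly the largest conceivable number of such disagreements can be switched on and off independently.

Section 2 describes the estimator. Section 3 proves the upper bound in (1), and a second bound that is explicit in $p$. Section 4 characterizes $R_n$ for $s\le1$ and proves the lower bound. Section 5 shows that the failure of the $q$-dimensional rate persists under stronger assumptions.

## 2 Contour List Regression

Let $1\le q<p$, and let $B_r$ be the closed ball of radius $r$ about the origin. We observe $n\ge2$ independent copies of

$$
Y=f(X)+\epsilon,\qquad X\in B_1,\qquad \epsilon\perp\!\!\!\perp X,\qquad \epsilon\sim N(0,\sigma^2),\quad \sigma>0. \tag{2}
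$$

The function $f$ belongs to the Hölder class $\mathcal H$ on $B_2$. That is, with $\ell=\lceil s\rceil-1$, its derivatives of orders $0,\dots,\ell$ are bounded by $L$, and its $\ell$th derivative is Hölder of order $s-\ell$ with constant $L$. Derivatives are measured in operator norm. In particular, $|f(x)-f(y)|\le L|x-y|^{\min(s,1)}$.

A *flat* is the intersection with $B_2$ of an affine subspace of codimension $q$ that meets $B_1$. It is a *contour* of $f$ if $f$ is constant on it. For $\tau\ge0$, let $\mathcal C_\tau(f)$ be the set of $x\in B_1$ that lie on a flat along which $|f-f(x)|\le\tau$.

**Assumption 2.1** *With probability one, $X$ lies on a contour of $f$; that is, $P(X\in\mathcal C_0(f))=1$.*

Thus the mean response of each observation is determined by $q$ linear combinations of its predictors, and the combinations may be chosen afresh for each observation. We define

$$
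R_n=\inf_{\hat f}\ \sup\ E\|\hat f-f\|^2,
$$

where the norm is that of $L^2(P_X)$ and the supremum is over all $f\in\mathcal H$ and $P_X$ satisfying Assumption 2.1. Unless stated otherwise, positive constants $c,C$ may depend on $p,q,s,L,\sigma$ and on any fixed exponent in the statement. The distance between two sets is the infimum of the distances between their points.

**Example 2.1** On $\mathbb R^4$, let $f(x)=\max\{\min(x_2,x_3),\min(x_1,x_4)\}$. The central subspace is $\mathbb R^4$, because $f$ equals each coordinate on some open set. If the first minimum is the larger, then the larger of $x_1,x_4$ can be changed freely without changing $f$. The other case is symmetric. So every point lies on a contour line, and Assumption 2.1 holds with $q=3$. These lines have four different directions and cross one another.

We first discretize the flats.

**Lemma 2.1** *For $0<\eta\le1$ there is a set $\mathcal N(\eta)$ of at most $(36/\eta)^{2pq}$ flats such that every flat is within Hausdorff distance $\eta$ of one of them.*

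PROOF. Write a flat as $\{x\in B_2:U^Tx=w\}$ with $U^TU=I_q$ and $|w|\le1$. Put $\eta'=\eta/12$, and suppose $\|U-U'\|\le\eta'$ and $|w-w'|\le\eta'$. A point of the first flat is within $3\eta'$ of a point $x'$ with $U'^Tx'=w'$. The point $(1-3\eta')x'+3\eta'U'w'$ lies in the second flat and is within $9\eta'$ of $x'$. So the Hausdorff distance is at most $\eta$. The pairs $(U,w)$ lie in the unit ball of a normed space of dimension $pq+q$, so they have an $\eta'$-net of size at most $(3/\eta')^{pq+q}$. □

The proof also shows that the space of flats is compact. Our estimator is a compression scheme in the sense of Littlestone and Warmuth (1986): it describes a surface by a short list of its contours. Fix a small accuracy $\tau$ and a length $N$, and define $\eta$ by $L\eta^{\min(s,1)}=\tau$.

- A *list* $\Lambda$ consists of at most $N$ pairs $(F',v)$, where $F'\in\mathcal N(\eta)$ and $v$ is a multiple of $\tau$ in $[-L,L]$.
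- A function $g\in\mathcal H$ is *compatible* with $\Lambda$ if $|g-v|\le3\tau$ on $F'$ for every pair in the list.
- To predict at $x$, look for a contour through $x$ that fits with the listed ones:
$$
\psi_\Lambda(x)=\max\{g(x):g\text{ is compatible with }\Lambda\text{ and }x\in\mathcal C_\tau(g)\}.
$$
Set $\psi_\Lambda(x)=0$ if there is no such $g$.
- Let $\hat f$ minimize $\sum_i(Y_i-\psi_\Lambda(X_i))^2$ over all lists.

Since $\mathcal H$ and the space of flats are compact, the maximum is attained and $\psi_\Lambda$ is Borel. The last step is controlled by a standard inequality of the type in Barron (1991).

**Lemma 2.2** *Let $\hat f$ be the least squares estimator over a finite set $\mathcal D$ of Borel functions bounded by $L$, and let $\kappa=\max(4\sigma^2,2L^2)$. Then*

$$
E\|\hat f-f\|^2\le4\min_{\psi\in\mathcal D}\|\psi-f\|^2+\frac{4\kappa\log|\mathcal D|}{n}.
$$

PROOF. Put $\Delta=\psi(X)-f(X)$ and $Z_\psi=\Delta^2-2\epsilon\Delta$, the excess squared loss. Since $\Delta^2\le2\kappa$,

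$$
Ee^{-Z_\psi/\kappa}\le Ee^{-\Delta^2/(2\kappa)}\le e^{-\|\psi-f\|^2/(4\kappa)}.
$$

Hence $E\sum_\psi\exp\{(n\|\psi-f\|^2/4-\sum_iZ_{\psi,i})/\kappa\}\le|\mathcal D|$. Keep only the term $\psi=\hat f$ and apply Jensen's inequality. Finally, $E\sum_iZ_{\hat f,i}\le n\min_\psi\|\psi-f\|^2$ by the definition of $\hat f$. □

## 3 Freedom from the Curse of Dimensionality

We now show that short lists suffice.

**Theorem 3.1** *For every $s>0$, with $d=\min(p,2q)$,*

$$
R_n\le C\left(\frac{\log^2n}{n}\right)^{2s/(2s+d)}.
$$

*The estimator of Section 2 attains this bound with $\tau=(\log^2n/n)^{s/(2s+d)}$. It does so even if only $P(X\in\mathcal C_\tau(f))=1$ is assumed.*

PROOF. We may assume that $\tau$ is small, since otherwise the bound is trivial. We build a list compatible with $f$, starting from the empty list. Compatibility implies $\psi_\Lambda\ge f$ on $\mathcal C_\tau(f)$.

Suppose that at step $i$ some $x_i\in\mathcal C_\tau(f)$ has $\psi_\Lambda(x_i)>f(x_i)+20\tau$. Let $g_i$ attain the maximum defining $\psi_\Lambda(x_i)$. Choose flats $F_i,G_i$ through $x_i$ with

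$$
|f-f(x_i)|\le\tau\ \text{ on }F_i,\qquad |g_i-g_i(x_i)|\le\tau\ \text{ on }G_i.
$$

Append a pair $(F_i',v_i)$ with $F_i'$ within Hausdorff distance $\eta$ of $F_i$ and $|v_i-f(x_i)|\le\tau$. Then $f$ remains compatible. On $F_i$ we have $|f-v_i|\le2\tau$, and $|g-v_i|\le4\tau$ for every $g$ compatible with the new list. Setting $u_i=g_i-f$ and $W_i=F_i\cap G_i$, we obtain

$$
u_i>18\tau\ \text{ on }W_i,\qquad |u_i|\le6\tau\ \text{ on }W_j\quad(j<i). \tag{3}
$$

To bound the number of steps, partition $\mathbb R^p$ into cubes of side $h=c\tau^{1/s}$, and keep the cubes that meet $B_{3/2}$. There are at most $Ch^{-p}$ of them, and they lie in $B_2$. For small $c$, each $u_i$ is within $\tau$ on each cube of its Taylor polynomial of degree $\ell$ about the center. The set $W_i$ contains a $(p-d)$-dimensional disk of radius $1/2$ about $x_i$, so it meets at least $ch^{d-p}$ cubes.

We claim that a fixed cube meets at most $C\log(1/\tau)$ of the sets $W_i$. The argument is a form of the eluder bound for linear classes (Russo and Van Roy, 2013). List the sets that meet the cube in order, and choose a point $y_t$ of the cube in the $t$th set. Write the corresponding Taylor polynomial as $\theta_t^T\phi(y)$, where $\phi(y)\in\mathbb R^J$ collects the monomials in the rescaled coordinates of the cube. Both $|\theta_t|$ and $|\phi|$ are bounded by a constant $C_1$. Let

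$$
K_t=\{\theta\in\mathbb R^J:|\theta|\le C_1,\ |\theta^T\phi(y_r)|\le7\tau\text{ for all }r\le t\}.
$$

By (3), $\theta_t\in K_{t-1}$ and $\theta_t^T\phi(y_t)\ge17\tau$. The set $(3\theta_t+K_t)/4$ lies in $K_{t-1}$ by convexity. It misses $K_t$, because $\theta^T\phi(y_t)\ge11\tau$ on it. Thus

$$
\operatorname{vol}K_t\le(1+4^{-J})^{-1}\operatorname{vol}K_{t-1}.
$$

Every $K_t$ contains a ball of radius $c\tau$, and the claim follows.

Counting incidences between cubes and the sets $W_i$, we find that the process stops after at most $N=C\tau^{-d/s}\log(1/\tau)$ steps. At that point $|\psi_\Lambda-f|\le20\tau$ on $\mathcal C_\tau(f)$. By Lemma 2.1, the logarithm of the number of lists is at most $CN\log(1/\tau)$. Lemma 2.2 now bounds the risk by $C\{\tau^2+n^{-1}\tau^{-d/s}\log^2(1/\tau)\}$. □

The constant in Theorem 3.1 may grow rapidly with $p$. At some cost in the exponent, this dependence can be removed as well.

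**Theorem 3.2** *For $s\ge1$ there is a constant $C$, depending only on $q,L,\sigma$, such that for all $p>q$,*

$$
R_n\le C\left(\frac{p\log n}{n}\right)^{1/(1+2q)}.
$$

PROOF. The class for $s=1$ contains the others, so take $s=1$. Constants in this proof do not depend on $p$. By (3), the sets $W_1,\dots,W_N$ are pairwise at distance at least $h=6\tau/L$. We may assume $h\le1/5$, and we show that $N\le Ch^{-4q}$.

Write $W_i=\{x\in B_2:P_ix=w_i\}$, where $P_i$ is an orthogonal projection of rank at most $2q$ and $|w_i|\le1$. Let $P_{ij}$ project onto the sum of the ranges of $P_i$ and $P_j$. Define $t>0$ by $e^{5/(4t^2)}=2N6^q$, so that $t<1$. For $Z\sim N(0,t^2I_p)$, consider the events

$$
E_i=\{|P_iZ-w_i|<h/2\}\cap\{|(P_{ij}-P_i)Z|^2\le3\text{ for all }j\}.
$$

On $E_i$, the point $w_i+(P_{ij}-P_i)Z$ belongs to $W_i$ and is less than $h/2$ from $P_{ij}Z$. If $E_i$ and $E_j$ both occurred, $W_i$ and $W_j$ would be less than $h$ apart. So the events are disjoint.

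The two parts of $E_i$ are independent. Since $Ee^{5\chi^2_{2q}/12}=6^q$, the second part fails with probability at most $N6^qe^{-5/(4t^2)}=1/2$. Since $(1+h/2)^2\le5/4$, the first part has probability at least

$$
ch^{2q}e^{-5/(8t^2)}=ch^{2q}(2N6^q)^{-1/2}.
$$

Summing over $i$ gives $N^{1/2}h^{2q}\le C$.

The logarithm of the number of lists is therefore at most $Cp\,\tau^{-4q}\log(1/\tau)$. Apply Lemma 2.2 with $\tau=(p\log n/n)^{1/(2+4q)}$. □

## 4 Crossing Contours and the Minimax Rate

We next identify the geometric quantity that governs $R_n$. A *$\delta$-matching* is a family of pairs of flats $(F_i,G_i)$, $i=1,\dots,M$, such that

$$
F_i\cap G_i\text{ contains a point }x_i\in B_1,\qquad \operatorname{dist}(F_i,G_j)\ge\delta\quad(i\ne j).
$$

Let $\nu(\delta)$ be the largest possible $M$. The sets $F_i\cap G_i$ are $\delta$-separated, so comparing volumes gives $\nu(\delta)\le C\delta^{-d}$. Define

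$$
\delta_n=\sup\{\delta\in(0,1]:\nu(\delta)\ge n\delta^{2s}\}.
$$

**Theorem 4.1** *For every $s>0$ we have $R_n\ge c\,\delta_n^{2s}$. If $s\le1$, then also $R_n\le C\delta_n^{2s}\log^3n$.*

The upper bound is a metric analogue of the fact that a graph without a large induced matching has few maximal independent sets (Alekseev, 1991). Its proof uses the halving argument of Alon, Hanneke, Holzman and Moran (2021), which we reproduce.

For lower bounds we use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Suppose that $M$ disjoint sets each have probability $\pi$. Suppose that functions $f_\omega$, $\omega\in\{0,1\}^M$, equal $a\omega_i$ on the $i$th set and agree elsewhere $P_X$-almost surely. If $n\pi a^2\le\sigma^2$, then neighboring hypotheses have Kullback–Leibler divergence at most $1/2$, and every estimator satisfies

$$
\max_\omega E\|\hat f-f_\omega\|^2\ge M\pi a^2/16. \tag{4}
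$$

PROOF OF THEOREM 4.1. *Lower bound.* Take a $\delta$-matching with $\delta\le1$ and $M\ge n\delta^{2s}$, and let $X$ be uniform on the points $x_i$. Put $A_\omega=\bigcup_{\omega_i=1}F_i$. Convolve the indicator of the $\delta/2$-neighborhood of $A_\omega$ with a smooth probability density, rescaled to have support in the open ball of radius $\delta/4$. Multiply by $a=c_1\delta^s$, and call the result $f_\omega$.

For small $c_1\le\sigma$ we have $f_\omega\in\mathcal H$. This function equals $a$ within distance $\delta/4$ of $A_\omega$, and vanishes at distance $3\delta/4$ or more. Thus $x_i$ lies on the contour $F_i$ of level $a$ when $\omega_i=1$, and on the contour $G_i$ of level $0$ when $\omega_i=0$. Now (4) gives $R_n\ge a^2/16$.

*Upper bound.* Fix $\delta\le1$ and let $\mathcal N=\mathcal N(\delta)$. Order $\mathcal N$, and *round* each flat to the first member within Hausdorff distance $\delta$. Any family $\mathcal A$ of flats defines a partial labeling of $\mathcal N$:

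- a member has label 1 if it is the rounding of a flat that meets some flat of $\mathcal A$ at a point of $B_1$;
- a member has label 0 if it is at distance at least $2\delta$ from every flat of $\mathcal A$.

These cases are exclusive. A collection of partial labelings *shatters* a subset of $\mathcal N$ if it realizes every 0–1 pattern on that subset.

Suppose that our labelings shatter $\{G_1',\dots,G_M'\}$. For each $i$, take a family that labels $G_i'$ by 1 and the others by 0. It contains a flat $F_i$ that meets, within $B_1$, a flat $G_i$ whose rounding is $G_i'$. For $j\ne i$ we have $\operatorname{dist}(F_i,G_j)\ge2\delta-\delta$. Hence $M\le\nu(\delta)$.

For a collection $\mathcal K$ of these labelings, let $S(\mathcal K)$ count its shattered subsets, so that $S(\mathcal K)\le(|\mathcal N|+1)^{\nu(\delta)}$. Let $\mathcal K_0$ and $\mathcal K_1$ be the subcollections giving a fixed member the labels 0 and 1. Then

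$$
S(\mathcal K_0)+S(\mathcal K_1)\le S(\mathcal K),
$$

because a subset shattered by both is still shattered by $\mathcal K$ after that member is added to it.

To complete a given partial labeling, start with the collection of all our labelings and run through $\mathcal N$. At each member, guess the label whose subcollection has the larger $S$. If the guess contradicts the given labeling, correct it and pass to the corresponding subcollection. Each correction at least halves $S$, which remains positive. The completed labeling is determined by the positions of its at most $\nu(\delta)\log_2(|\mathcal N|+1)$ corrections. So a single set $\mathcal L$ of complete labelings extends all the partial ones, and

$$
\log|\mathcal L|\le C\nu(\delta)\log^2(2/\delta).
$$

Each complete labeling defines a function $\zeta$ on $B_1$. We set $\zeta(x)=0$ if the rounding of some flat through $x$ has label 0, and $\zeta(x)=1$ otherwise. Its zero set is $\sigma$-compact, so $\zeta$ is Borel. If the labeling extends that of $\mathcal A$, then $\zeta=1$ on the flats of $\mathcal A$. Also, $\zeta=0$ on every flat at distance at least $3\delta$ from all of them.

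We encode $f$ by such functions. Put $\tau=L(3\delta)^s$ and $\tau_j=2^j\tau$ for $0\le j\le J$, where $J\ge0$ is the least integer with $\tau_J\ge L$. For $r=0,\dots,5$, let

$$
I_{jr}=\tau_j([r,r+1]+6\mathbb Z),\qquad I'_{jr}=\tau_j([r+2,r+5]+6\mathbb Z).
$$

Since $s\le1$, contours with levels in $I_{jr}$ are at distance at least $3\delta$ from contours with levels in $I'_{jr}$. So there are functions $\zeta_{jr}$ arising from $\mathcal L$ such that, for $x\in\mathcal C_0(f)$, the number $v=f(x)$ satisfies

$$
\zeta_{jr}(x)=1\ \text{ if }v\in I_{jr},\qquad \zeta_{jr}(x)=0\ \text{ if }v\in I'_{jr},\qquad\text{for all }j,r. \tag{5}
$$

Two solutions $v<v'$ of (5) in $[-L,L]$ differ by less than $2\tau$. Otherwise $2\tau_j\le v'-v\le4\tau_j$ for some $j\le J$, and choosing $r$ with $v\in I_{jr}$ would give $v'\in I'_{jr}$.

For each system $(\zeta_{jr})$, define $\psi(x)$ as a solution of (5) in $[-L,L]$, chosen by a fixed rule from the values $\zeta_{jr}(x)$, or as 0 if there is none. These functions form a set $\mathcal D$ with $\log|\mathcal D|\le C\nu(\delta)\log^3(2/\delta)$. One of them is within $2\tau$ of $f$ on $\mathcal C_0(f)$.

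If $\delta_n\ge1/2$, the theorem is trivial. Otherwise take $\delta=2\delta_n$. Then $\nu(\delta)<n\delta^{2s}$, and $\delta\ge n^{-1/(2s)}$ because $\nu\ge1$. Lemma 2.2 finishes the proof. □

It remains to construct large matchings. This is a two-sided version of the minimal distance problem of Cohen, Pohoata and Zakharov (2025), which concerns separating points from lines. For that problem, Hunter, Pohoata, Verstraete and Zhang (2026) used tangents to lattice parabolas, and Pohoata (2026) carried the construction to totally real number fields. We borrow both ideas. We add a saddle, which separates two families of subspaces, and a digit expansion, which keeps their slopes small.

**Lemma 4.1** *Let $k_1,k_2\ge0$ and $b\ge1$ be integers, let $m=k_1+k_2+b$, and let*

$$
e<m-\frac{k_1+k_2}{b+1}.
$$

*For all small $\delta$ there are at least $\delta^{-e}$ points $x_i\in\mathbb R^m$ with $|x_i|\le1/4$, and affine subspaces $F_i,G_i$ through $x_i$ of dimensions $k_1,k_2$, such that $\operatorname{dist}(F_i,G_j)\ge\delta$ for $i\ne j$. Within $B_3$, the last coordinate has absolute value at most $1/4$ on all these subspaces.*

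PROOF. Let $\alpha$ be an algebraic integer of degree $D$ whose conjugates are all real. The numbers $2\cos(2\pi/r)$, for odd primes $r$, provide arbitrarily large $D$. Constants in this proof may depend on $\alpha$. Let $\mathcal O(T)$ be the set of sums $\sum_{j<D}n_j\alpha^j$ with integers $|n_j|\le T$. We use the following facts.

- Products of elements of $\mathcal O(T)$ and $\mathcal O(T')$ lie in $\mathcal O(CTT')$.
- The conjugates of $z\in\mathcal O(T)$ are at most $CT$ in absolute value. Their sum $\operatorname{Tr}z$ and their product are integers.
- Consequently, a nonzero $z\in\mathcal O(T)$ satisfies $|z|\ge cT^{1-D}$ and $\operatorname{Tr}(z^2)>0$.

Take a large integer $V$, and put $T=V^b$, $k=k_1+k_2$ and $\lambda=(1,V,\dots,V^{b-1})^T$. Expanding coefficients in base $V$ shows that every element of $\mathcal O(2T)$ equals $\lambda^Ta$ for some $a\in\mathcal O(2V)^b$. Consider

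$$
\Phi(t,t',y)=|t|^2-|t'|^2+\lambda^Ty.
$$

On $\mathcal O(T)^{k_1}\times\mathcal O(T)^{k_2}\times\mathcal O(TV)^b$, its values lie in $\mathcal O(CT^2)$. So $\operatorname{Tr}\Phi$ takes at most $CT^2$ values there, and is constant on a set of

$$
M\ge c\,T^{kD}(TV)^{bD}T^{-2} \tag{6}
$$

points $x_i=(t_i,t_i',y_i)$.

Choose matrices $A_i,A_i'$ with entries in $\mathcal O(2V)$ such that $\lambda^TA_i=-2t_i^T$ and $\lambda^TA_i'=2t_i'^T$. Define

$$
F_i=\{(t,\ t_i',\ y_i+A_i(t-t_i)):t\in\mathbb R^{k_1}\},
$$

$$
G_j=\{(t_j,\ t',\ y_j+A_j'(t'-t_j')):t'\in\mathbb R^{k_2}\}.
$$

Direct substitution gives

$$
\Phi=\Phi(x_i)+|t-t_i|^2\ \text{ on }F_i,\qquad \Phi=\Phi(x_j)-|t'-t_j'|^2\ \text{ on }G_j.
$$

Above $(t,t')=(t_j,t_i')$, the $y$-coordinates of $F_i$ and $G_j$ differ by

$$
\Delta_{ij}=y_i+A_i(t_j-t_i)-y_j-A_j'(t_i'-t_j')\ \in\ \mathcal O(CTV)^b.
$$

If $\Delta_{ij}=0$, the two subspaces meet there, so

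$$
\Phi(x_j)-\Phi(x_i)=|t_j-t_i|^2+|t_i'-t_j'|^2.
$$

The left side has trace zero. Hence $t_i=t_j$ and $t_i'=t_j'$, and then $y_i=y_j$. For $i\ne j$ it follows that $|\Delta_{ij}|\ge c(TV)^{1-D}$.

Now divide $t,t'$ by $C_2T$ and $y$ by $C_2^2TV$, where $C_2$ is a large constant. In the new coordinates, $|x_i|\le1/4$, $|y_i|\le1/20$, and the slope matrices have norm at most $1/20$. This gives the last assertion of the lemma.

If points of $F_i$ and $G_j$ are at distance $\rho$, then $|t-t_j|\le\rho$ and $|t'-t_i'|\le\rho$, so the rescaled $\Delta_{ij}$ has norm at most $3\rho$. Therefore

$$
\operatorname{dist}(F_i,G_j)\ge c(TV)^{-D}=cV^{-(b+1)D}\qquad(i\ne j).
$$

Take the largest $V$ for which this bound is at least $\delta$. By (6), $M\ge c\delta^{-e_D}$, where

$$
e_D=b+\frac{kb}{b+1}-\frac{2b}{(b+1)D}.
$$

As $D$ grows, $e_D$ tends to $m-k/(b+1)$, so we can fix $D$ with $e_D>e$. □

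**Theorem 4.2** *Let*

$$
d_-=\max\left\{2q-b-\frac{2(q-b)}{b+1}\ :\ b\in\mathbb Z,\ \max(1,2q-p)\le b\le q\right\}.
$$

*For every $s>0$ and $0\le e<d_-$, we have $R_n\ge c\,n^{-2s/(2s+e)}$ for all large $n$. Moreover,*

$$
d_->d-\sqrt{8q},\qquad\text{and}\qquad d_-\ge q+1-2/q>q\quad\text{when }q\ge3.
$$

PROOF. Apply Lemma 4.1 with $k_1=k_2=q-b$, so that $m=2q-b\le p$. Take products with $\mathbb R^{p-m}$ and intersect with $B_2$. The resulting flats have codimension $q$, so $\nu(\delta)\ge\delta^{-e}$ for small $\delta$. Hence $\delta_n\ge n^{-1/(2s+e)}$, and Theorem 4.1 gives the risk bound.

For the first inequality on $d_-$, take $b=\max(2q-p,\lceil\sqrt{2q}\rceil-1)$. Then $2q-b\ge d-\sqrt{2q}$ and $2(q-b)/(b+1)<\sqrt{2q}$. For the second, take $b=q-1$. □

Theorems 3.1 and 4.2 together prove (1).

**Example 4.1** Suppose that every observation lies on a contour *line*, so that $q=p-1$, and let $p\ge3$. If the lines are parallel, the effective dimension is $p-1$. If they are arbitrary, Theorem 4.2 shows that it is at least $p-2/(p-1)$. For $p=4$ it rises from $3$ to at least $10/3$.

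## 5 Robustness of the Lower Bound

The lower bound above uses a discrete predictor, and requires contours only through its support. We now remove each of these features in turn.

**Theorem 5.1** *Let $q<p<2q$, $k=p-q$ and $\gamma>2k/(p-2k+1)$. Restrict the model to predictors whose density is bounded by a suitable constant depending only on $p$. For all large $n$, the minimax risk is still at least $c\,n^{-(2s+\gamma)/(2s+p)}$.*

PROOF. Apply Lemma 4.1 with $k_1=k_2=k$, $b=p-2k$, $e=p-\gamma$ and $\delta=n^{-1/(2s+p)}$. Define $f_\omega$ as in the proof of Theorem 4.1, using the entire subspaces $F_i$.

Give $X$ density one on the disjoint balls of radius $\delta/4$ about the points $x_i$. Each point of these balls lies on a contour parallel to $F_i$ or $G_i$. Spread the remaining mass uniformly over the part of $B_1$ where the last coordinate is at least $1/2$. Every $f_\omega$ vanishes on the corresponding part of $B_2$, so these points also lie on contours.

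Now apply (4), with $\pi$ of order $\delta^p$ and $a=c_1\delta^s$. It gives the bound $c\,\delta^{2s+p-e}$. □

This rate has effective dimension $2s(p-\gamma)/(2s+\gamma)$, which tends to $p-\gamma$ as $s$ grows. Doubling therefore persists for bounded densities, in the limit of large $s$ and $q$. For contour lines, the $q$-dimensional rate already fails when $q\ge3$ and $s>q/(q-2)$.

**Theorem 5.2** *Let $s=1$, $p=4(k+b)$ and $q=p-k$ for integers $k,b\ge1$, and let $0\le e<p-4k/(b+1)$. Restrict the model to functions that have a contour through every point of $B_1$. For all large $n$, the minimax risk is still at least $c\,n^{-2/(2+e)}$.*

The exponent $e$ can exceed $q$ whenever $b\ge4$. With $b=\lceil\sqrt k\rceil$ and $k\to\infty$, the ratio $e/q$ can approach $4/3$.

PROOF. Apply Lemma 4.1 in $\mathbb R^{k+b}$ with $k_1=k$, $k_2=0$, exponent $e/4$ and $\delta=n^{-1/(2+e)}$. Put $\rho=\delta/4$, and let $U_i$ be the open ball of radius $\rho$ about $x_i$. A translate of $F_i$ through a point of $U_i$ misses all the other balls. Let $\varphi(z)=\max(0,\rho-\min_i|z-x_i|)$.

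Split a point of $\mathbb R^p$ into four blocks $z_1,\dots,z_4\in\mathbb R^{k+b}$, and set

$$
a_1=\varphi(z_1),\quad a_2=\varphi(z_2),\quad a_3=\rho-\varphi(z_3),\quad a_4=\rho-\varphi(z_4),
$$

$$
g_0=\max\{\min(a_2,a_3),\min(a_1,a_4)\},\qquad g_1=\max\{g_0,\min(a_1,a_2)\}.
$$

Both functions are invariant under the simultaneous exchange $a_1\leftrightarrow a_2$, $a_3\leftrightarrow a_4$.

Call a product of four balls $U_i$ a *cell*. Outside the cells, one of $a_1=0$, $a_2=0$, $a_3=\rho$, $a_4=\rho$ holds, and so $g_0=g_1$. At the center of a cell, $g_0=0$ and $g_1=\rho$. Choose $g_0$ or $g_1$ independently on each cell, and use their common value elsewhere. The resulting function is 1-Lipschitz. We check that it is constant on a $k$-dimensional affine subspace through any given point.

*Points in a cell.* For each of $g_0$ and $g_1$, some $a_j$ can be changed freely without changing the value. For $g_0$ this is Example 2.1. For $g_1$, the free variable is $a_3$ if $a_1\ge a_2$, and $a_4$ otherwise. Move the corresponding block along the translate of the $F_i$ belonging to its ball. This subspace enters no other cell, so the function is constant on it.

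*Points outside the cells.* By symmetry, assume that $a_1=0$ or $a_4=\rho$.

- If $a_1=0$, the function equals $\min(a_2,a_3)$, and $z_4$ can move freely.
- If $a_4=\rho$ and $\min(a_2,a_3)\le a_1$, the function equals $a_1$. The block corresponding to the larger of $a_2,a_3$ can move freely, and the point stays outside the cells.
- If $a_4=\rho$ and $\min(a_2,a_3)>a_1$, both $g_0$ and $g_1$ equal $\min(a_2,a_3)$ for every value of $a_4$. So $z_4$ can move freely.

Finally, multiply these functions by $\min(L,\sigma)$, and let $X$ be uniform on the centers of the cells. There are at least $\delta^{-e}=n\delta^2$ centers, all in $B_1$. Thus (4) gives the bound $c\delta^2$. □

## 6 Conclusions

Straight contours alone remove the ambient dimension from the exponent of nonparametric regression. This requires no central subspace, no ellipticity and no regularity in the contour directions. The arrangement of the contours nevertheless matters: when it is arbitrary and $p\ge2q$, the effective dimension is $2q-O(\sqrt q)$ rather than $q$.

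Several questions remain. Our bounds leave a gap of order $\sqrt q$, and they do not decide whether the $q$-dimensional rate fails for $q=2$. For $s\le1$, Theorem 4.1 shows that closing the gap amounts to finding the growth of $\nu(\delta)$. Our lower bounds also do not cover predictor densities bounded away from zero on the whole ball. Finally, the estimators use exhaustive search and estimate the surface rather than its contour directions. We do not know whether their rates can be attained in polynomial time.
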